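# Functional local linear relative regression under left-truncation: how many directions can be fitted?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The local linear relative error estimator for left-truncated data is a least squares fit whose weights depend on the response. We determine what it estimates when $p$ coefficients are fitted to $k$ neighbours and $p/k\to\gamma<1$. We assume bounded responses and weights, the uniform kernel, a conditional law that is continuous in the covariate, and a log-concave, suitably centred local design. The design condition holds for Gaussian covariates at Cameron–Martin points.

The limit increases strictly with $\gamma$, from the relative regression to the mean of the truncated response. Among weights with bounded ratios computed from the responses and truncation variables, a consistent choice exists exactly when $\gamma$ is below an explicit threshold. This threshold is the level at which the lower tail mean of the truncated response equals the relative regression. Below a second explicit threshold, subtracting one constant from the reciprocal weights restores the usual rate.

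**Keywords:** Left-truncation; Relative error; Functional covariate; Local linear fit; Growing dimension; Log-concavity.

**Mathematics Subject Classification:** 62G08, 62G20, 62N02, 62R10.

## 1 Introduction

We study the prediction of a positive response $Y$ from a functional covariate $X$ under squared relative error. The best predictor is

$$R(x)=\frac{\mathbb E[Y^{-1}\mid X=x]}{\mathbb E[Y^{-2}\mid X=x]}.\tag{1.1}$$

Kernel estimators of $R$ were studied by Demongeot et al. (2016) and, under left-truncation, by Altendji et al. (2018). Local linear versions are due to Chahad et al. (2017) and, under left-truncation, to Altendji (preprint), which is our starting point. Both follow Barrientos-Marin et al. (2010) and fit a slope along a single locating function.

One direction removes only one component of the gradient of $R$. In ordinary functional regression one therefore fits many directions; see Baíllo and Grané (2009) and Ferraty and Nagy (2022). There the weights do not depend on the response, and the fit is conditionally unbiased for an affine regression function however many directions are used. Here both the relative loss and the truncation correction act through response-dependent weights. *How many directions can be fitted before these weights stop working, and can other weights do better?*

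Let $p$ be the number of coefficients and $k$ the number of neighbours. For bounded responses and weights, a log-concave local design, and the regularity conditions listed below, the answers are as follows.

- The estimator is consistent if and only if $p=o(k)$. When the approximation error is negligible, its normal limit is centred at $R(x)$ if and only if $p=o(\sqrt k)$.
- Other response-based weights with bounded ratios can restore consistency if and only if $\lim p/k$ is below a threshold $\gamma^\dagger$.
- An explicit correction restores the usual rate for $\lim p/k$ below a threshold $\gamma^*\le\gamma^\dagger$. With negligible approximation error, it gives a centred normal limit for all $p=o(k)$.

All results are pointwise and hold in probability or in law.

The closest earlier result we know concerns classification. For two Gaussian classes, Stromberg et al. (2025) show that the class weight equalising the two error rates depends on $p/k$ and is available only below a critical ratio. Our thresholds extend this phenomenon to general bounded responses, log-concave designs and data-dependent weights. A bias of order $p/k$ is also known for misspecified least squares. Chang et al. (2023) remove it for $p=o(k^{2/3})$, up to logarithms, under moment conditions alone. We reach $p=o(k)$ by using log-concavity and the form of the weights.

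Our leave-one-out method is that of El Karoui et al. (2013). Equation (3.1) below is of Marchenko–Pastur type; see Pajor and Pastur (2009) for log-concave vectors.

Section 2 defines the estimator. Section 3 identifies its limit, and Section 4 treats other weights. The proofs are in the last section.

## 2 The model and its estimator

**The truncation model.** The covariate takes values in a semi-metric space $(\mathcal F,d)$. The truncation variable $T$ is independent of $(X,Y)$ and has distribution function $G$. We observe $n$ independent triples $(X_i,Y_i,T_i)$ from the law of $(X,Y,T)$ given $Y\ge T$.

Let $F_u$ be the law of $Y$ given $X=u$. The observed conditional law is
$$F_u^*(dy)=\frac{G(y)F_u(dy)}{\alpha(u)},\qquad \alpha(u)=\int G\,dF_u,$$
and $\mathbb E_u^*$ denotes its expectation. Then
$$R(u)=\frac{\mathbb E_u^*[wY]}{\mathbb E_u^*[w]},\qquad w=w(Y),\quad w(y)=\frac1{y^2G(y)}.$$
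Given an estimator $G_n$ of $G$, put $\hat w(y)=1/(y^2G_n(y))$.

**Notations.** Fix $x\in\mathcal F$ and a bandwidth $h=h_n$. Put $B=\{u:d(u,x)<h\}$ and $\phi_x(h)=\mathbb P(X\in B)$. Let $k$ be the number of observations with $X_i\in B$, and label them $1,\dots,k$. We write $\mathbb E_B$ for expectation under the observed law given $X\in B$. The Euclidean, operator and $L^r$ norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_r$.

**The local linear fit.** Let $\beta(\cdot,x):\mathcal F\to\mathbb R^{p-1}$ be a vector of locating functions with $\beta(x,x)=0$. Both $\beta$ and $p\ge2$ may depend on $n$. For positive weights $\omega_1,\dots,\omega_k$, define $\hat R_\omega(x)=\hat a$, where

$$(\hat a,\hat b)=\arg\min_{a,b}\sum_{i=1}^k\omega_i\big(Y_i-a-b^\top\beta(X_i,x)\big)^2.\tag{2.1}$$

An estimator is set to $0$ when it is not well defined.

The relative error estimator $\hat R(x)$ corresponds to $\omega_i=\hat w(Y_i)$. For $p=2$ this is criterion (2.2) of Altendji (preprint), with the uniform kernel and the truncation weights included. The double sum (2.3) of that paper carries $G_n^{-1}$ on one index. We study the minimiser, whose double sum carries it on both.

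The approximation error is
$$\Delta_n=\inf_b\Big(\mathbb E\big[(R(X)-R(x)-b^\top\beta(X,x))^2\mid X\in B\big]\Big)^{1/2}.$$
Adding directions can only reduce it, which is the reason to take $p$ large.

## 3 Main results on the limit of the estimator

### 3.1 Assumptions

**(H1)** $\phi_x(h)\to0$, $n\phi_x(h)\to\infty$, and $p/\mathbb E[k]\to\gamma\in[0,1)$.

**(H2)** The laws $F_u$, $u\in B$, are carried by a fixed interval $I=[y_0,y_1]\subset(0,\infty)$ with $G(y_0)>0$. The law $F_x$ is not a point mass.

**(H3)** Before truncation and given $X\in B$, the vector $\beta(X,x)$ has a log-concave density. Its mean $\mu$ and covariance $\Sigma$ satisfy $\mu^\top\Sigma^{-1}\mu=O(1)$.

**(H4)** $G_n$ is computed from the pairs $(Y_i,T_i)$, and $\sup_I|G_n-G|=O_P(n^{-1/2})$.

**(H5)** $\varepsilon_n:=\sup_{u\in B}\|F_u-F_x\|_{TV}\to0$.

The Lynden-Bell estimator satisfies (H4) if $G$ and the distribution function $F$ of $Y$ are continuous and both $\int dF/G$ and $\int dG/(1-F)$ are finite (Woodroofe, 1985). Assumption (H3) does not restrict the sizes of the eigenvalues of $\Sigma$. It holds in the basic infinite-dimensional example.

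**Proposition 3.1.** *Let $X$ be Gaussian in a separable Banach space, with $d$ the norm distance. Suppose $x-\mathbb EX$ has finite Cameron–Martin norm $c_x$. Let $\beta(u,x)=(f_j(u-x))_{j<p}$, where the $f_j$ are continuous linear functionals and $(f_j(X))_{j<p}$ has nonsingular covariance. Then (H3) holds, with $\mu^\top\Sigma^{-1}\mu\le4e^{c_x^2}$ for all $h$ and $p$.*

### 3.2 The results

For $\kappa\ge0$ put
$$w_\kappa(y)=\frac{w(y)}{1+\kappa w(y)}=\frac1{y^2G(y)+\kappa}.$$
For $t\in[0,1)$ define

$$R_t(x)=\frac{\mathbb E_x^*[w_\kappa Y]}{\mathbb E_x^*[w_\kappa]},\qquad\text{where $\kappa$ is the unique solution of }\ \mathbb E_x^*[\kappa w_\kappa]=t.\tag{3.1}$$

**Theorem 3.2.** *Under (H1)–(H5),*
$$\hat R(x)=R_{p/k}(x)+O_P\Big(\varepsilon_n+\frac1{\sqrt{n\phi_x(h)}}\Big).$$
*The function $t\mapsto R_t(x)$ is continuous and strictly increasing, with $R_0(x)=R(x)$ and $R_t(x)\to\mathbb E_x^*[Y]$ as $t\to1$. Hence $\hat R(x)$ is consistent if and only if $\gamma=0$.*

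As $\gamma$ approaches $1$, the estimator thus loses both the relative loss and the truncation correction. For small $p/k$, define
$$\lambda(x)=-\frac{\mathbb E_x^*[w^2(Y-R(x))]}{(\mathbb E_x^*w)^2},\qquad
\sigma_n^2=(1+\mu^\top\Sigma^{-1}\mu)\,\frac{\mathbb E_x^*[w^2(Y-R(x))^2]}{(\mathbb E_x^*w)^2}.$$

**Theorem 3.3.** *Assume (H1)–(H5), $\gamma=0$ and $n\phi_x(h)\Delta_n^2\to0$. Then $\lambda(x)>0$ and*
$$\frac{\sqrt k}{\sigma_n}\Big(\hat R(x)-R(x)-\frac pk\big(\lambda(x)+o_P(1)\big)\Big)\xrightarrow{d}N(0,1).$$
*In particular, $\sqrt k(\hat R(x)-R(x))/\sigma_n\xrightarrow{d} N(0,1)$ if and only if $p^2=o(n\phi_x(h))$.*

For the proofs we standardise the design:
$$\xi=\big(1,\Sigma^{-1/2}(\beta(X,x)-\mu)\big),\qquad v=(1,-\Sigma^{-1/2}\mu),\qquad e=(1,0,\dots,0).$$
By (H3), $|v|=O(1)$. The intercept in (2.1) is $v^\top\hat\theta$, where
$$A=\sum_{i\le k}\omega_i\xi_i\xi_i^\top,\qquad \hat\theta=A^{-1}\sum_{i\le k}\omega_iY_i\xi_i .$$
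For a weight function $\omega=\omega(Y)$, the corresponding population intercept is
$$\Pi_\omega=v^\top\big(\mathbb E_B[\omega\xi\xi^\top]\big)^{-1}\mathbb E_B[\omega Y\xi].$$
With $\hat\theta$ computed from $\omega_i=w(Y_i)$, and $\kappa$ solving $\mathbb E_B[\kappa w_\kappa]=p/k$, we use the decomposition

$$\hat R(x)=\big(\hat R(x)-v^\top\hat\theta\big)+\big(v^\top\hat\theta-\Pi_{w_\kappa}\big)+\Pi_{w_\kappa}.\tag{3.2}$$

The first three lemmas are stated under a general condition, which Section 4 also needs.

**(D)** The triples $(\xi_i,Y_i,\omega_i)$, $i\le k$, are independent. For some $L\ge2$, we have $p\le(1-1/L)k$, $|Y_i|\le L$ and $1/L\le\omega_i\le L$. Each $\xi_i$ has a density between $1/L$ and $L$ with respect to the law of $(1,z)$, where $z$ is log-concave with mean zero and identity covariance.

No independence is assumed within a triple. In Lemmas 3.4–3.6, constants depend only on $L$ and the moment order $r$, and $k$ exceeds such a constant. Put $S_i=\mathbb E[\xi_i\xi_i^\top]$ and $A_i=A-\omega_i\xi_i\xi_i^\top$.

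**Lemma 3.4.** *Under (D), for every $r\ge2$:*

*(a) $L^{-1}\mathrm{Id}\preceq S_i\preceq L\,\mathrm{Id}$, $\ \|u^\top\xi_i\|_r\le C|u|$ for all $u$, and $\||\xi_i|\|_r\le C\sqrt p$;*

*(b) $\operatorname{Var}(\xi_i^\top D\xi_i)\le C\operatorname{tr}(D^2)$ for every symmetric $D$;*

*(c) $\mathbb E\|kA_i^{-1}\|^r\le C$.*

**Lemma 3.5.** *Assume (D). Put $\tilde\omega_i=\omega_i/(1+\kappa\omega_i)$, where $\kappa$ solves $\sum_i\mathbb E[\kappa\tilde\omega_i]=p$. Let*
$$M=\frac1k\sum_i\mathbb E[\tilde\omega_i\xi_i\xi_i^\top],\qquad\theta=M^{-1}\frac1k\sum_i\mathbb E[\tilde\omega_iY_i\xi_i],\qquad s=\max_i\|S_i-S_1\|.$$
*For every fixed vector $v$:*

*(a) $\|v^\top(\hat\theta-\theta)\|_2\le C|v|(k^{-1/2}+s)$.*

*(b) If the triples are identically distributed and $\psi_i=\tilde\omega_i(Y_i-\xi_i^\top\theta)\,\xi_i^\top M^{-1}v$, then*
$$\Big\|v^\top(\hat\theta-\theta)-\frac1k\sum_i\psi_i\Big\|_2\le C|v|\frac{\sqrt p}k.$$

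**Lemma 3.6.** *Assume (D). Let $\hat\theta'$ be computed from arbitrary weights $\omega_i'$ with $\zeta:=\max_i|\omega_i'/\omega_i-1|\le1/2$. Then $|\hat\theta'-\hat\theta|\le C\zeta\|kA^{-1}\|^{1/2}$.*

**Lemma 3.7.** *Under (H2) and (H3), uniformly for $\kappa$ in bounded subsets of $[0,\infty)$:*

*(a) $\Pi_w=R(x)+O(\Delta_n)$;*

*(b) $\Pi_{w_\kappa}=\mathbb E_x^*[w_\kappa Y]/\mathbb E_x^*[w_\kappa]+O(\varepsilon_n)$;*

*(c) $\Pi_{w_\kappa}=R(x)+\kappa\{\lambda(x)\mathbb E_x^*w+O(\kappa+\varepsilon_n)\}+O(\Delta_n)$.*

## 4 What other weights can achieve

### 4.1 Assumptions

**(U1)** For $u\in B$, $F_u$ has a jointly measurable density $f_u$ with respect to $F_x$, and $\sup_{u\in B}\sup_y|f_u(y)-1|\to0$.

**(U2)** The weights $\omega_1,\dots,\omega_k$ are positive functions of $(Y_i,T_i,\mathbb 1_{\{X_i\in B\}})_{i\le n}$, and $\max_i\omega_i/\min_i\omega_i=O_P(1)$.

**(U3)** $\displaystyle\limsup_n\frac{p}{\mathbb E[k]}\cdot\frac{w(y_0)}{\mathbb E_Bw}<1$.

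Assumption (U1) strengthens (H5). The weights in (U2) may use ranks, $G_n$, a local constant pilot estimate, or the true distribution. They may not use the positions of the covariates inside $B$. Under (H1) and (H5), assumption (U3) reads
$$\gamma<\gamma^*:=y_0^2\,G(y_0)\,\mathbb E_x^*w.$$

### 4.2 The results

Let $Q$ be the quantile function of $F_x^*$, and let
$$m(t)=\frac1t\int_0^tQ(t')\,dt'$$
be its lower tail mean. This function is continuous and nondecreasing, and it is strictly increasing once it exceeds $m(0+)$. Since $m(0+)<R(x)<m(1)$, there is a unique $\gamma^\dagger\in(0,1)$ with
$$m(\gamma^\dagger)=R(x).$$

**Theorem 4.1.** *Assume (H1)–(H4), (U1) and $\gamma>0$.*

*(a) All weights satisfying (U2) give $\hat R_\omega(x)\ge m(\gamma)-o_P(1)$. If $\gamma\ge\gamma^\dagger$, none of them gives a consistent estimator of $R(x)$.*

*(b) There is one rule, computed from the data alone, that satisfies (U2) and is consistent whenever $\gamma<\gamma^\dagger$.*

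The rule in (b) only serves to show that the threshold is sharp, since it imitates a local constant estimator. The next estimator keeps the approximation error $\Delta_n$ of the local linear fit. Let $\hat R_c(x)$ be given by (2.1) with

$$\omega_i=\frac1{Y_i^2G_n(Y_i)-\hat\delta},\qquad\hat\delta=\frac{p}{\sum_{j\le k}\hat w(Y_j)}.\tag{4.1}$$

**Theorem 4.2.** *Under (H1)–(H4) and (U3),*
$$\hat R_c(x)-R(x)=O_P\Big(\Delta_n+\frac1{\sqrt{n\phi_x(h)}}\Big).$$
*Under the assumptions of Theorem 3.3, $\sqrt k(\hat R_c(x)-R(x))/\sigma_n\xrightarrow{d}N(0,1)$.*

The first statement needs no continuity of $u\mapsto F_u$. We always have $\gamma^*\le\gamma^\dagger$. Indeed, $w/w(y_0)$ takes values in $[0,1]$ and has mean $\gamma^*$, which forces $R(x)\ge m(\gamma^*)$. Also, truncation can only lower $\gamma^\dagger$, because $F_x^*$ is stochastically larger than $F_x$.

**Example.** Let $F_x$ be uniform on $[1,10]$, and let $G(y)$ be proportional to $y$ there. Then $R(x)\approx2.56$, while the relative regression of the uncorrected truncated law is about $3.91$. With ten neighbours per coefficient, $\hat R(x)$ converges to $R_{0.1}(x)\approx3.79$, so its bias is almost that of ignoring truncation. Here $\gamma^*=1/55$ and $\gamma^\dagger\approx0.122$. Without truncation, $\gamma^\dagger\approx0.346$.

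The obstruction belongs to criterion (2.1) and not to the estimation problem. Write the unweighted local linear intercept as $\sum_{i\le k}\ell_iY_i$, and put
$$\check R(x)=\frac{\sum_i\ell_i\hat w(Y_i)Y_i}{\sum_i\ell_i\hat w(Y_i)}.$$

**Proposition 4.3.** *Under (H1)–(H5), $\check R(x)-R(x)=O_P\big(\Delta_n+\varepsilon_n^2+(n\phi_x(h))^{-1/2}\big)$.*

This ratio is consistent for every $\gamma<1$. Unlike the bound in Theorem 4.2, its bound also involves the variation $\varepsilon_n$ of the conditional law.

## References

[1] Altendji, B. Functional local linear estimation for the relative regression under left-truncation. Preprint.

[2] Altendji, B., Demongeot, J., Laksaci, A. and Rachdi, M. (2018). Functional data analysis: estimation of the relative error in functional regression under random left-truncation model. *J. Nonparametr. Stat.* **30**:472–490.

[3] Baíllo, A. and Grané, A. (2009). Local linear regression for functional predictor and scalar response. *J. Multivariate Anal.* **100**:102–111.

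[4] Barrientos-Marin, J., Ferraty, F. and Vieu, P. (2010). Locally modelled regression and functional data. *J. Nonparametr. Stat.* **22**:617–632.

[5] Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* **12**:239–252.

[6] Brazitikos, S., Giannopoulos, A., Valettas, P. and Vritsiou, B.-H. (2014). *Geometry of Isotropic Convex Bodies*. American Mathematical Society.

[7] Chahad, A., Ait-Hennani, L. and Laksaci, A. (2017). Functional local linear estimate for functional relative-error regression. *J. Stat. Theory Pract.* **11**:771–789.

[8] Chang, W., Kuchibhotla, A. K. and Rinaldo, A. (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.

[9] Demongeot, J., Hamie, A., Laksaci, A. and Rachdi, M. (2016). Relative-error prediction in nonparametric functional statistics: theory and practice. *J. Multivariate Anal.* **146**:261–268.

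[10] El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **110**:14557–14562.

[11] Ferraty, F. and Nagy, S. (2022). Scalar-on-function local linear regression and beyond. *Biometrika* **109**:439–455.

[12] Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

[13] Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* **50**:2157–2178.

[14] Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* **166**:1175–1194.

[15] Pajor, A. and Pastur, L. (2009). On the limiting empirical measure of eigenvalues of the sum of rank one matrices with log-concave distribution. *Studia Math.* **195**:11–29.

[16] Stromberg, N., Thrampoulidis, C. and Sankar, L. (2025). Thumb on the scale: optimal loss weighting in last layer retraining. arXiv:2506.20025.

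[17] Woodroofe, M. (1985). Estimating a distribution function with truncated data. *Ann. Statist.* **13**:163–177.

## 5 Appendix. Proofs of the main results

We use two facts about a log-concave vector $z$ with mean zero and identity covariance.

- **(F1)** For $|u|=1$, the density of $u^\top z$ is at most $Ce^{-c|y|}$, with universal constants (see Brazitikos et al., 2014).
- **(F2)** $\operatorname{Var}(z^\top Dz)\le8\operatorname{tr}(D^2)$ for every symmetric $D$ (Letwin, 2026, Theorem 1.2).

We also use the Efron–Stein inequality. If $W$ is a function of independent variables and $W_i$ does not depend on the $i$-th, then $\operatorname{Var}W\le\sum_i\mathbb E(W-W_i)^2$.

**Proof. (Proposition 3.1)**

Gaussian measures are log-concave. This property survives restriction to a convex set and linear maps. The law of $\beta(X,x)$ given $X\in B$ is absolutely continuous, so it has a log-concave density (Borell, 1974).

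Let $W=X-\mathbb EX$, and let $\mathbb E_0$ denote expectation given $\|W\|<h$. By the Cameron–Martin formula, the law of $X-x$ has density $e^{-g-c_x^2/2}$ with respect to that of $W$, where $g$ is a measurable linear functional. Symmetry and Anderson's inequality give
$$Z:=\mathbb E_0e^{-g}=\mathbb E_0e^{g}=e^{c_x^2/2}\,\frac{\phi_x(h)}{\mathbb P(\|W\|<h)}\le e^{c_x^2/2}.$$
For $f=\sum_jb_jf_j$, symmetry and the Cauchy–Schwarz inequality yield
$$\tfrac14\le\big(\mathbb E_0\mathbb 1_{\{f\le0\}}\big)^2\le\mathbb E_0[e^{-g}\mathbb 1_{\{f\le0\}}]\;\mathbb E_0e^g=Z^2\,\mathbb P(b^\top\beta\le0\mid X\in B).$$
If $\mu\ne0$, take $b=\Sigma^{-1}\mu$. Chebyshev's inequality bounds the last probability by $1/(\mu^\top\Sigma^{-1}\mu)$, and the claim follows. □

**Proof. (Lemma 3.4)**

Part (a) follows from the density bounds in (D), from (F1) and from Minkowski's inequality.

For (b), the variance under the law of $\xi_i$ is at most $L$ times the variance under the law of $(1,z)$. The quadratic form splits into a constant, a linear form in $z$ and a quadratic form in $z$. Apply (F2) to the last.

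For (c), we first show that

$$\mathbb P(|u^\top\xi_j|\le t)\le Ct\qquad(|u|=1,\ t>0).\tag{5.1}$$

It suffices to treat $(1,z)$ and $t\le1/4$. Write $u=(u_0,u')$. If $|u'|\ge1/2$, use (F1). Otherwise $|u_0|\ge\sqrt3/2$, and the event requires $|u'^\top z|\ge1/2$. This is impossible if $u'=0$. If $u'\neq0$, the density of $u'^\top z$ on that region is at most $C|u'|^{-1}e^{-c/(2|u'|)}\le C$. This proves (5.1). Integrating it gives
$$\mathbb E\exp\big(-(u^\top\xi_j)^2/t^2\big)\le Ct\qquad(|u|\ge1/2,\ t>0).$$

We now average over perturbations of the worst direction, an idea used by Oliveira (2016) and Mourtada (2022). Let $Z$ be the matrix with the $l=k-1$ rows $\xi_j^\top$, $j\ne i$. For large $k$ we have $p\le(1-\frac1{2L})l$. Fix $t\le1/2$, put $K=t^{-1/(4L)}$, and define
$$H=\int_{1/2\le|u|\le3/2}\exp\Big(-\frac{|Zu|^2}{K^2t^2}\Big)du.$$
If $V_p$ is the volume of the unit ball, independence gives $\mathbb EH\le2^pV_p(CKt)^l$.

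Consider the event that $\operatorname{tr}(Z^\top Z)\le K^2lp$ and that $|Zu^*|\le t\sqrt l$ for some unit vector $u^*$. On this event, for $U$ uniform in the unit ball,
$$\mathbb E_U|Z(u^*+tU)|^2=|Zu^*|^2+\frac{t^2\operatorname{tr}(Z^\top Z)}{p+2}\le2K^2t^2l.$$
Jensen's inequality then gives $H\ge t^pV_pe^{-2l}$. By Markov's inequality, the event has probability at most
$$(CK)^lt^{l-p}\le(Ct^{1/(4L)})^l.$$
By (a), $\mathbb P(\operatorname{tr}(Z^\top Z)>K^2lp)\le C_{r'}K^{-r'}$ for every $r'\ge2$. Hence, for $t$ below a constant,
$$\mathbb P\Big(\min_{|u|=1}|Zu|\le t\sqrt l\Big)\le t^{l/(8L)}+C_{r'}t^{r'/(4L)}.$$
Take $k$ and $r'$ so large that both exponents exceed $2r+1$. Since $A_i\succeq Z^\top Z/L$, part (c) follows. □

**Proof. (Lemma 3.5)**

Assume $|v|=1$. The function
$$\Phi(t)=\frac1k\sum_i\mathbb E\frac{t\omega_i}{1+t\omega_i}$$
increases from $0$ to $1$, and $\Phi(\kappa)=p/k$. Since $\Phi(t)\ge t/(L+t)$, we get $\kappa\le L^2p/k$. Therefore $M\succeq c\,\mathrm{Id}$ and $|\theta|\le C$.

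Let $\hat\theta_i$ be the fit without observation $i$. Put
$$q_i=\xi_i^\top A_i^{-1}\xi_i,\qquad\eta_i=Y_i-\xi_i^\top\hat\theta_i,\qquad d_i=\frac{\omega_i}{1+\omega_iq_i}-\tilde\omega_i.$$
The Sherman–Morrison formula, the normal equations and $\operatorname{tr}(A^{-1}A)=p$ give

$$\hat\theta-\hat\theta_i=(\tilde\omega_i+d_i)\eta_iA_i^{-1}\xi_i,\qquad
\sum_i(\tilde\omega_i+d_i)\eta_i\xi_i=0,\qquad
\sum_i\frac{\omega_iq_i}{1+\omega_iq_i}=p.\tag{5.2}$$

Moreover $\hat\theta_i^\top A_i\hat\theta_i\le\sum_j\omega_jY_j^2\le L^3k$, and $(A_i,\hat\theta_i)$ is independent of the $i$-th triple. By Lemma 3.4, $|\hat\theta_i|$ and $\eta_i$ have bounded moments of every fixed order.

*Step 1: $q_i$ is close to $\kappa$.* Put $\rho=\sqrt p/k+s$. Lemma 3.4(b), applied conditionally on $A_i$, and Lemma 3.4(c) give
$$\|q_i-\operatorname{tr}(S_iA_i^{-1})\|_2\le C\sqrt p/k,\qquad\|\operatorname{tr}((S_i-S_1)A_i^{-1})\|_2\le Cs.$$
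By the Sherman–Morrison formula,
$$0\le\operatorname{tr}\big(S_1(A_i^{-1}-A^{-1})\big)\le C\|A_i^{-1}\|^2|\xi_i|^2,$$
and the right side has $L^2$ norm at most $Cp/k^2$. The Efron–Stein inequality gives
$$\operatorname{Var}\operatorname{tr}(S_1A^{-1})\le Cp^2/k^3\le Cp/k^2.$$
Thus $\|q_i-\bar q\|_2\le C\rho$, where $\bar q=\mathbb E\operatorname{tr}(S_1A^{-1})\le C$.

Taking expectations in the last identity of (5.2) shows that $|\Phi(\bar q)-\Phi(\kappa)|\le C\rho$. The derivative $\Phi'$ is bounded below on bounded intervals, so $|\bar q-\kappa|\le C\rho$. Since $|d_i|\le L^2|q_i-\kappa|$, we obtain $\|d_i\|_2\le C\rho$.

*Step 2: the variance.* For a unit vector $u$, the first identity of (5.2) gives
$$\|u^\top(\hat\theta-\hat\theta_i)\|_2\le L\|\eta_i\|_4\|u^\top A_i^{-1}\xi_i\|_4\le C/k.$$
Hence $\operatorname{Var}(v^\top\hat\theta)\le C/k$ and $|\mathbb E\hat\theta-\mathbb E\hat\theta_i|\le C/k$.

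*Step 3: the mean.* By independence,
$$\mathbb E[\tilde\omega_i\eta_i\xi_i]=\mathbb E[\tilde\omega_iY_i\xi_i]-\mathbb E[\tilde\omega_i\xi_i\xi_i^\top]\,\mathbb E\hat\theta_i.$$
For a unit vector $u$,
$$|\mathbb E[d_i\eta_iu^\top\xi_i]|\le\|d_i\|_2\|\eta_i\|_4\|u^\top\xi_i\|_4\le C\rho.$$
Take expectations in the second identity of (5.2) and use Step 2. This gives $|M(\theta-\mathbb E\hat\theta)|\le C\rho$, so

$$|\mathbb E\hat\theta-\theta|\le C\rho.\tag{5.3}$$

Together with Step 2, this proves (a).

*Step 4: linearisation.* Now the triples are identically distributed, so $s=0$ and $\mathbb E\psi_i=0$. We have
$$kA_i^{-1}v-M^{-1}v=kA_i^{-1}U_1,\qquad\hat\theta_i-\theta=kA_i^{-1}U_2,$$
where
$$U_1=(M-A_i/k)M^{-1}v,\qquad U_2=\frac1k\sum_{j\ne i}\omega_j(Y_j-\xi_j^\top\theta)\xi_j.$$
Since $|\omega_j-\tilde\omega_j|\le L^2\kappa$, both $|\mathbb EU_1|$ and $|\mathbb EU_2|$ are at most $Cp/k$.

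After centring, each of $U_1,U_2$ is $k^{-1}$ times a sum of independent centred vectors whose lengths have $L^r$ norm at most $C\sqrt p$. The Marcinkiewicz–Zygmund inequality in Hilbert space therefore bounds $\||U_1|\|_r$ and $\||U_2|\|_r$ by $C\sqrt{p/k}$. Also $|d_i|\le L^2(q_i+\kappa)$ and $\|q_i\|_r\le Cp/k$. By Lemma 3.4, the three variables

$$d_i,\qquad\xi_i^\top(\hat\theta_i-\theta),\qquad\xi_i^\top(kA_i^{-1}v-M^{-1}v)\tag{5.4}$$

have $L^6$ norm at most $C\sqrt{p/k}$.

Put $W=v^\top\hat\theta-k^{-1}\sum_j\psi_j$ and $W_i=v^\top\hat\theta_i-k^{-1}\sum_{j\ne i}\psi_j$. By (5.2),
$$k(W-W_i)=(\tilde\omega_i+d_i)\,\eta_i\,\xi_i^\top kA_i^{-1}v-\tilde\omega_i\,(Y_i-\xi_i^\top\theta)\,\xi_i^\top M^{-1}v.$$
Both products have three factors bounded in $L^6$. Corresponding factors differ, up to sign, by the variables (5.4). Hölder's inequality gives $\|W-W_i\|_2\le C\sqrt p\,k^{-3/2}$, so $\operatorname{Var}W\le Cp/k^2$. With (5.3), this proves (b). □

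**Proof. (Lemma 3.6)**

Let $u=\hat\theta'-\hat\theta$ and $A'=\sum_i\omega_i'\xi_i\xi_i^\top$. The normal equations give
$$A'u=\sum_i(\omega_i'-\omega_i)(Y_i-\xi_i^\top\hat\theta)\xi_i.$$
The weighted residual sum of squares is at most $\sum_i\omega_iY_i^2\le L^3k$. By the Cauchy–Schwarz inequality,
$$\tfrac12u^\top Au\le u^\top A'u\le\zeta\,(L^3k)^{1/2}(u^\top Au)^{1/2}.$$
The claim follows. □

**Proof. (Lemma 3.7)**

Under $\mathbb E_B$, the covariate has density $\alpha(u)/\mathbb E[\alpha(X)\mid X\in B]$ with respect to its untruncated law given $B$. This density lies between $G(y_0)$ and $1/G(y_0)$, and it equals $1+O(\varepsilon_n)$. Uniformly on $B$, we also have $\|F_u^*-F_x^*\|_{TV}=O(\varepsilon_n)$ and $R(u)=R(x)+O(\varepsilon_n)$.

Weighted least squares reproduces affine functions of $\beta$, and $v$ is the value of $\xi$ at $\beta=0$. So for all $a,b$,
$$\Pi_{w_\kappa}-a=v^\top\big(\mathbb E_B[w_\kappa\xi\xi^\top]\big)^{-1}\mathbb E_B[g(X)\xi],$$
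where $g(u)=\mathbb E_u^*[w_\kappa(Y-a-b^\top\beta(u,x))]$. The Cauchy–Schwarz inequality gives
$$|\Pi_{w_\kappa}-a|\le C\big(\mathbb E_B\,g(X)^2\big)^{1/2}.$$

For (b), take $b=0$ and $a=\mathbb E_x^*[w_\kappa Y]/\mathbb E_x^*[w_\kappa]$. Then $g=O(\varepsilon_n)$.

For (c), take $a=R(x)+\kappa\lambda(x)\mathbb E_x^*w$, and let $b$ attain $\Delta_n$. Then
$$g(u)=\mathbb E_u^*[w_\kappa(Y-R(u))]-\kappa\lambda(x)\,\mathbb E_x^*w\;\mathbb E_u^*w_\kappa+\big(R(u)-R(x)-b^\top\beta(u,x)\big)\mathbb E_u^*w_\kappa.$$
We have $w_\kappa=w-\kappa ww_\kappa$ and $\mathbb E_u^*[w(Y-R(u))]=0$. The first term therefore equals
$$\kappa\{\lambda(x)(\mathbb E_x^*w)^2+O(\kappa+\varepsilon_n)\}.$$
It cancels the second up to $O(\kappa(\kappa+\varepsilon_n))$. The third has $L^2$ norm $O(\Delta_n)$. This proves (c), and (a) is the case $\kappa=0$. □

**Proof. (Theorem 3.2)**

The count $k$ is binomial and $\mathbb E[k]\asymp n\phi_x(h)$, so $k/\mathbb E[k]\to1$ in probability. Condition on the set of observations in $B$. They are then i.i.d. By the density bound in the last proof, (D) holds with $\omega_i=w(Y_i)$, a fixed $L$ and $s=0$, with probability tending to one.

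The first term of (3.2) is $O_P(n^{-1/2})$ by (H4) and Lemmas 3.4(c) and 3.6. The second is $O_P(k^{-1/2})$ by Lemma 3.5(a).

For the third, compare the functions $\kappa\mapsto\mathbb E_B[\kappa w_\kappa]$ and $\kappa\mapsto\mathbb E_x^*[\kappa w_\kappa]$. They differ by $O(\varepsilon_n)$, and their derivatives are bounded below on bounded intervals. The points at which they equal $p/k$ are thus bounded and differ by $O(\varepsilon_n)$. The ratio in (3.1) is Lipschitz in $\kappa$ on bounded intervals, so Lemma 3.7(b) gives the expansion.

For $\kappa'>\kappa$, the ratio
$$\frac{w_{\kappa'}(y)}{w_\kappa(y)}=\frac{y^2G(y)+\kappa}{y^2G(y)+\kappa'}$$
is strictly increasing on $I$. Its covariance with $Y$ is therefore positive under the nondegenerate law proportional to $w_\kappa\,dF_x^*$. Hence the ratio in (3.1) increases strictly with $\kappa$. It equals $R(x)$ at $\kappa=0$ and tends to $\mathbb E_x^*Y$ as $\kappa\to\infty$. Finally, $t\mapsto\kappa$ is an increasing homeomorphism from $[0,1)$ onto $[0,\infty)$. □

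**Proof. (Theorem 3.3)**

Under the law proportional to $w\,dF_x^*$, the mean of $Y$ is $R(x)$. The strictly decreasing function $w$ has negative covariance with $Y$ under this law, so $\lambda(x)>0$.

Condition as in the previous proof. It suffices to argue along deterministic sequences $k\sim\mathbb E[k]$. Then $\kappa\to0$ and $p/k=\kappa(\mathbb E_x^*w+o(1))$. Lemma 3.7(c) gives
$$\Pi_{w_\kappa}=R(x)+\frac pk(\lambda(x)+o(1))+o(k^{-1/2}).$$
The first term of (3.2) is $o_P(k^{-1/2})$, because $\phi_x(h)\to0$. By Lemma 3.5(b) and $p=o(k)$, the second is $k^{-1}\sum_i\psi_i+o_P(k^{-1/2})$.

Conditioning on $X$ and using the uniform estimates in the proof of Lemma 3.7, we get, in operator norm,
$$M=(\mathbb E_x^*w)\,\mathrm{Id}+o(1),$$
$$\mathbb E_B[w_\kappa^2(Y-R(x))^2\xi\xi^\top]=\mathbb E_x^*[w^2(Y-R(x))^2]\,\mathrm{Id}+o(1).$$
Likewise $|M(\theta-R(x)e)|=|\mathbb E_B[w_\kappa(Y-R(x))\xi]|\to0$. With Lemma 3.4(a), these facts give $\mathbb E\psi_1^2=\sigma_n^2+o(1)$ and $\mathbb E\psi_1^4=O(1)$. Since $\sigma_n$ is bounded away from $0$ and $\infty$, Lyapunov's theorem applies.

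The standardised bias is positive and of exact order $p/\sqrt k$, which proves the last assertion. □

**Proof. (Theorem 4.1)**

*Step 1: a representation.* Rescale the weights so that $\min_i\omega_i=1$. Define
$$\pi_i=\frac{\kappa\omega_i}{1+\kappa\omega_i},\qquad\text{with $\kappa$ chosen so that }\sum_{i\le k}\pi_i=p.$$
We claim that

$$\hat R_\omega(x)=\frac1p\sum_{i\le k}\pi_iY_i+o_P(1).\tag{5.5}$$

Condition on $(Y_i,T_i,\mathbb 1_{\{X_i\in B\}})_{i\le n}$. The responses and weights become constants, and $X_1,\dots,X_k$ are independent. Because $T$ is independent of $(X,Y)$, the density of $X_i$ with respect to the untruncated law given $B$ is proportional to $u\mapsto f_u(Y_i)$. By (U1), this density is $1+o(1)$ uniformly. Hence $\max_i\|S_i-\mathrm{Id}\|\to0$, and $\mathbb E\xi_i=S_ie=e+o(1)$.

Let $\Omega_L$ be the event that $\max_i\omega_i\le L$ and $1/L\le p/k\le1-1/L$. For large $L$, condition (D) holds on $\Omega_L$, with $s=o(1)$. The vector $\theta$ of Lemma 3.5 satisfies
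$$\theta=\frac{\sum_i\tilde\omega_iY_i}{\sum_i\tilde\omega_i}\,e+o(1)=\Big(\frac1p\sum_i\pi_iY_i\Big)e+o(1).$$
Since $v^\top e=1$, Lemma 3.5(a) gives (5.5) on $\Omega_L$. By (H1) and (U2), $\liminf_n\mathbb P(\Omega_L)\to1$ as $L\to\infty$. This proves (5.5).

*Step 2: the lower bound.* Let $\bar Y$ be the mean of $Y_1,\dots,Y_k$, and let $\hat m$ be the mean of the $p$ smallest. The empirical distribution function of these responses converges uniformly in probability to that of $F_x^*$, and all are carried by $I$. Therefore $\bar Y\to m(1)$ and $\hat m\to m(\gamma)$ in probability.

On $\Omega_L$, the odds $\pi_i/(1-\pi_i)$ are within a factor $L$ of $p/(k-p)$. So $c\le\pi_i\le1-c$ for some $c=c(L)>0$. The numbers
$$\pi_i'=\frac{\pi_i-cp/k}{1-c}$$
lie in $[0,1]$ and sum to $p$. Hence $\sum_i\pi_i'Y_i\ge p\hat m$. By (5.5), on $\Omega_L$,
$$\hat R_\omega(x)\ge(1-c)\,m(\gamma)+c\,m(1)-o_P(1).$$
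Since $F_x^*$ is nondegenerate and $\gamma<1$, we have $m(1)>m(\gamma)$. The constant on the right thus strictly exceeds $m(\gamma)$, which is at least $R(x)$ when $\gamma\ge\gamma^\dagger$. This proves (a).

*Step 3: sharpness.* The local constant estimator
$$\tilde R=\frac{\sum_{i\le k}\hat w(Y_i)Y_i}{\sum_{i\le k}\hat w(Y_i)}$$
is consistent by (H4), (U1) and Chebyshev's inequality. Put $t=(\tilde R-\hat m)/(\bar Y-\hat m)$. If $\gamma<\gamma^\dagger$, then $t$ converges in probability to a point of $(0,1)$.

Let $\mathcal S$ index the $p$ smallest responses, with ties broken by index. When $p<k$ and $0<t<1$, put
$$\pi_i=(1-t)\mathbb 1_{\{i\in\mathcal S\}}+t\,\frac pk,\qquad\omega_i=\frac{\pi_i}{1-\pi_i}.$$
Otherwise use equal weights. This rule satisfies (U2). The $\pi_i$ sum to $p$, so they are those of Step 1. By (5.5),
$$\hat R_\omega(x)=(1-t)\hat m+t\bar Y+o_P(1)=\tilde R+o_P(1).$$
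This proves (b). □

**Proof. (Theorem 4.2)**

Condition on the set of observations in $B$. Put
$$\delta=\frac{p}{k\,\mathbb E_Bw},\qquad\omega(y)=\frac1{y^2G(y)-\delta}.$$
By (U3), with probability tending to one, $\omega$ lies between fixed positive constants on $I$. So (D) holds for $\omega_i=\omega(Y_i)$. Moreover
$$\frac{\omega}{1+\delta\omega}=w,\qquad k\,\mathbb E_B[\delta w]=p.$$
In Lemma 3.5 we therefore have exactly $\kappa=\delta$, $\tilde\omega_i=w(Y_i)$ and $v^\top\theta=\Pi_w$.

By (H4) and Chebyshev's inequality, $\hat\delta/\delta=1+O_P(k^{-1/2})$. Lemmas 3.4(c) and 3.6 give

$$\hat R_c(x)-v^\top\hat\theta=O_P\big(n^{-1/2}+(p/k)\,k^{-1/2}\big).\tag{5.6}$$

Lemmas 3.5(a) and 3.7(a) now give the rate.

Under the assumptions of Theorem 3.3, (U3) is automatic, and both (5.6) and $\Pi_w-R(x)$ are $o_P(k^{-1/2})$. Apply Lemma 3.5(b), and repeat the variance computation of Theorem 3.3 with $w$ in place of $w_\kappa$. This gives the normal limit. □

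**Proof. (Proposition 4.3)**

Put $A_0=\sum_i\xi_i\xi_i^\top$, so that $\ell_i=v^\top A_0^{-1}\xi_i$. Then $\sum_i\ell_i=1$ and $\sum_i\ell_i\beta(X_i,x)=0$. By Lemma 3.4(c),
$$\sum_i\ell_i^2=v^\top A_0^{-1}v=O_P(1/k),$$
and hence $\sum_i|\ell_i|=O_P(1)$. Replacing $\hat w$ by $w$ thus changes each sum in $\check R(x)$ by $O_P(n^{-1/2})$. Given the covariates, each resulting sum has variance $O_P(1/k)$.

Let $c(u)=\mathbb E_u^*w$. The denominator has conditional mean $c(x)+O_P(\varepsilon_n)$. The conditional mean of $\sum_i\ell_iw(Y_i)(Y_i-R(x))$ is
$$\sum_i\ell_ic(X_i)\big(R(X_i)-R(x)\big)=c(x)\sum_i\ell_i\big(R(X_i)-R(x)-b^\top\beta(X_i,x)\big)+O_P(\varepsilon_n^2).$$
With $b$ attaining $\Delta_n$, the Cauchy–Schwarz and Markov inequalities show that the last sum is $O_P(\Delta_n)$. □
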